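# Finite Actuator Bandwidth Precludes a Global Disturbance Margin for Triaxial Rigid Bodies: A Sharp Cubic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid controllers achieve global tracking on SE(3) with bounded torque, provided that the torque can change instantly. This letter shows that, without this idealization, no disturbance margin is valid for all initial conditions when the three principal moments of inertia are distinct. Suppose that the bounded torque passes through a first-order lag, is rate limited, or is sampled and held. Then, for every $\delta>0$, there are initial spins from which every causal controller is driven to unbounded angular velocity by some torque disturbance of size $\delta$. For the lag and the rate limit, with componentwise bounds $\bar\tau_i$ and a common bandwidth $k$ on the principal axes, the limitation is determined sharply. As $\delta\to0$, the radius of the largest ball of recoverable angular velocities is asymptotic to $k\bar\tau_1\bar\tau_2\bar\tau_3/\delta^3$ times an explicit function of the inertia. For these two actuators, a margin valid for all initial spins exists if and only if two principal moments coincide.

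## I. Introduction

### A. Motivation and Literature Review

Global attitude control has been shaped by a topological obstruction. Continuous feedback cannot achieve it [2], and discontinuous feedback cannot achieve it robustly [3]. Hybrid feedback removes this obstruction and yields global tracking for thrust-propelled vehicles [4], [5], even with saturated torque [6].

Martins, Cardeira, and Oliveira [1] recently added two first-order filters to the position loop of such a design. A change of coordinates absorbs their lag exactly, so that this loop can be designed as if its bandwidth were infinite. Their torque is still instantaneous. Their robustness guarantee is the nominal one of well-posed hybrid systems [7], in which the tolerated perturbation may shrink as the initial error grows. This raises a natural question: can a lag in the torque also be absorbed, with one disturbance margin for all initial conditions?

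Existing results suggest a positive answer. For linear systems, bounds on the derivatives of the input do not restrict global stabilizability by bounded feedback [8]. Related designs exist for classes of nonlinear systems [9] and for attitude control [10]. On the negative side, particular sampled magnetic detumbling laws fail at high spin rates [11], and Freeman [12] constructed a globally stabilizable system that no continuous static feedback makes globally robust to small sensor errors. To the author's knowledge, no obstruction of this kind has been established for all controllers of the fully actuated rigid body.

The analysis below draws on the classical averaging of Euler's equations under small torques, including the logarithmic growth of the period near the separatrix [13], [14]. That theory concerns prescribed perturbations. Here the torque is chosen by an arbitrary controller, and the estimates must hold through separatrix crossings.

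### B. Contributions

Let the principal moments satisfy $J_1<J_2<J_3$. Let the torque have componentwise bounds $\bar\tau_i$ and pass through a first-order lag or a rate limiter of bandwidth $k$. Denote by $\rho(\delta)$ the radius of the largest ball of initial angular velocities from which some causal controller keeps the spin bounded against all disturbances with components at most $\delta$. The main result is

$$
\lim_{\delta\to0}\delta^3\rho(\delta)=K:=\frac{k\,\bar\tau_1\bar\tau_2\bar\tau_3\;J_1J_3}{4\left(\sqrt{J_3(J_2-J_1)}+\sqrt{J_1(J_3-J_2)}\right)^2}. \tag{1}
$$

The upper bound holds for every causal controller, including dynamic, hybrid, and predictive ones. It implies that $\rho(\delta)$ is finite for every $\delta>0$, however large the torque bounds and the bandwidth are. Finiteness is also proved for sample-and-hold torque. The lower bound is attained by an explicit controller that flies the body close to the separatrix. If two principal moments coincide, then $\rho(\delta)=\infty$ for small $\delta$.

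The obstruction applies to attitude and pose tracking, since it makes the angular velocity diverge. The recovery results concern the angular velocity only.

### C. Organization

Section II puts Euler's equations in normal form, and Section III defines the actuators and the problem. Section IV constructs the disturbance. Section V constructs the controller and proves (1). Section VI evaluates the formula for the vehicle of [1], and Section VII concludes.

## II. Notation and Preliminaries

The Euclidean norm is $|\cdot|$. Set $\operatorname{sgn}0:=1$ and $y^-:=\max\{-y,0\}$, and let $[f]$ be the increment of $f$ over the interval under consideration. The positive constants $c$ and $C$ may change from line to line. They depend only on the inertia, the actuator, and the accuracy parameters fixed in each statement. The symbol $o(1)$ refers to $\delta\to0$, uniformly in states, controllers, and disturbances.

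The angular velocity obeys

$$
J\dot\omega=J\omega\times\omega+\tau+w,\qquad J=\operatorname{diag}(J_1,J_2,J_3), \tag{2}
$$

where $\tau$ is the control torque and $w$ is a disturbance. The body is *triaxial* if its moments are distinct. In that case, label the axes so that $J_1<J_2<J_3$, and put

$$
\beta_1=\frac{J_3-J_2}{J_1},\qquad \beta_2=\frac{J_3-J_1}{J_2},\qquad \beta_3=\frac{J_2-J_1}{J_3},
$$

$$
\alpha(\omega)^2:=\omega_2^2+\beta_2\min\{\omega_1^2/\beta_1,\ \omega_3^2/\beta_3\}.
$$

The number $\alpha(\omega)$ is the supremum of $|\omega_2|$ along the torque-free motion through $\omega$. Since $\beta_1+\beta_3-\beta_2=\beta_1\beta_2\beta_3>0$, one has $\alpha(\omega)\le|\omega|$, with equality on the intermediate axis.

Define

$$
x_i=\sqrt{\beta_1\beta_2\beta_3/\beta_i}\;\omega_i,\quad c_i=\sqrt{\beta_1\beta_2\beta_3/\beta_i}\,/J_i,\quad u_i=c_i\tau_i,\quad d_i=c_iw_i,
$$

and $v=u+d$. Then (2) becomes

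$$
\dot x_1=-x_2x_3+v_1,\qquad \dot x_2=x_1x_3+v_2,\qquad \dot x_3=-x_1x_2+v_3. \tag{3}
$$

Let $r=\max\{|x_1|,|x_3|\}$ and

$$
A^2=x_2^2+\min\{x_1^2,x_3^2\},\qquad B^2=x_2^2+r^2,\qquad F=B^2-A^2 .
$$

Then $A=\sqrt{\beta_1\beta_3}\,\alpha(\omega)$ and $|\dot A|,|\dot B|\le|v|$. The *separatrix* is the set $F=0$.

For any vector $z$, write $z_p=(z_1-z_3)/2$ and $z_q=(z_1+z_3)/2$. The coordinates $p=x_p$ and $q=x_q$ satisfy $r=|p|+|q|$, $F=4|pq|$, and

$$
\dot p=x_2p+v_p,\qquad \dot q=-x_2q+v_q. \tag{4}
$$

The four closed quadrants of the $(p,q)$-plane are called *sectors*. A sector has *type 1* if $|x_1|\ge|x_3|$ in it, and *type 3* otherwise. System (3) is preserved by changing the signs of two coordinates and by exchanging the indices 1 and 3. These symmetries map any sector to

$$
Q=\{x_1\ge|x_3|\}.
$$

If $v_p$ and $v_q$ have constant nonzero signs on an interval, then $pe^{-\int x_2}$ and $qe^{\int x_2}$ are strictly monotone. The interval then splits into at most three *arcs*, each spent in a single sector.

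## III. Problem Statement

**Assumption 1.** The disturbance is measurable, with $|w_i(t)|\le\delta$. The torque satisfies $|\tau_i|\le\bar\tau_i$ and is produced by one of the following actuators, with $k>0$:

- a *first-order lag*, $\dot\tau=k(\tau_c-\tau)$, with command $|\tau_{c,i}|\le\bar\tau_i$;
- a *rate limiter*, $|\dot\tau_i|\le k\bar\tau_i$. □

A *controller* assigns an admissible torque signal to each disturbance, and is causal in the sense of differential games [15]: if two disturbances agree almost everywhere on $[0,t]$, so do the corresponding torques. It may depend on the model, on $\delta$, and on the initial state.

A *sample-and-hold controller* with period $T_s$ is not subject to these actuator dynamics. Its torque satisfies $|\tau_i|\le\bar\tau_i$ and is constant on each interval $[jT_s,(j+1)T_s)$, with a value determined by $w|_{[0,jT_s]}$.

**Definition 1.** An angular velocity $\omega_0$ is *recoverable* if, for every admissible initial torque, some controller keeps the solution of (2) from $\omega_0$ bounded for every disturbance. The radius $\rho(\delta)\in[0,\infty]$ is the supremum of the radii of origin-centered balls of recoverable points. □

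**Problem 1.** Decide when $\rho(\delta)=\infty$ for some $\delta>0$. Otherwise, determine the growth of $\rho(\delta)$ as $\delta\to0$. □

With instantaneous torque the problem is trivial. The law $\tau=-(\min_i\bar\tau_i)J\omega/\sqrt{1+|J\omega|^2}$ keeps every solution bounded if $\sqrt3\,\delta<\min_i\bar\tau_i$.

For a triaxial body, put $U_i=c_i\bar\tau_i$, $\delta_i=c_i\delta$, and $\delta_e=\delta_1+\delta_3$. Both actuators of Assumption 1 satisfy

$$
|u_i|\le U_i,\qquad |\dot u_i|\le k(U_i+|u_i|), \tag{5}
$$

and both can produce any signal with $|\dot u_i|\le k(U_i-|u_i|)$. Substitution of the $c_i$ gives

$$
A_*(\delta):=\frac{kU_1U_2U_3}{4\delta_2\delta_e^2}=\sqrt{\beta_1\beta_3}\,\frac{K}{\delta^3}. \tag{6}
$$

This quantity is unchanged when the indices 1 and 3 are exchanged.

## IV. Spin-Up by Small Disturbances

In this section the body is triaxial and $\delta$ is small. For a number $a\ge\delta^{-2}$, write

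$$
\ell=\log a,\qquad \lambda=\log(a/\delta^2),\qquad \Omega=\pi a/\lambda,\qquad L=kU_1,
$$

so that $\ell\le\lambda\le2\ell$. A *working interval* is an interval of length at most 1 on which $a/2\le A\le2a$, $|u|+|\dot u|\le C$, and $|d|\le C\delta$.

The following heuristic explains (6) and is not used in the proofs. During each half-turn near the separatrix, the disturbance can add $\delta_2\lambda$ to $A^2/2$, whereas the torque can remove about $\pi U_2U_3/F$. The controller therefore needs $F$ to be small. On average, $F/(2\Omega)$ moves at the speed $u_1\pm\delta_e$, with $|\dot u_1|\le L$. It cannot be confined to a band narrower than $2\delta_e^2/L$. The two contributions balance at $a=A_*$.

### A. Estimates Along Fast Rotations

**Lemma 1.** On a working interval $[s,t]$,

$$
\int|x_2|\ge ca(t-s)-C. \tag{7}
$$

If $x\in Q$ on this interval, then

$$
[F/2]=\int(x_1v_1-x_3d_3)+O(\max|u_3|+t-s), \tag{8}
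$$

$$
[A^2/2]=\int(u_2x_2+x_2d_2+x_3d_3)+O(1). \tag{9}
$$

If, in addition, $F\ge c/a$, then

$$
\int u_2x_2=\int u_2\,\frac{x_1v_3-x_3v_1}{F}+O(\ell). \tag{10}
$$

*Proof.* By (3),

$$
A^2B^2=x_2^2(x_2^2+2x_1^2+2x_3^2)+\tfrac{d}{dt}(x_1x_2x_3)+O(B^2).
$$

The first term on the right is at most $4B^2x_2^2$. Moreover, $|x_1x_2x_3|\le A^2B$, and $B\ge a/2$ changes by $O(1)$. Integration gives $\int x_2^2\ge ca^2(t-s)-Ca$. Since $|x_2|\le2a$, (7) follows.

In $Q$, one has $\dot F/2=x_1v_1-x_3v_3$ and $A\dot A=x_2v_2+x_3v_3$. The angle $\theta=\arg(x_1+ix_2)\in[-\pi/2,\pi/2]$ satisfies

$$
\dot\theta=x_3+(x_1v_2-x_2v_1)/B^2=x_3+O(1/a).
$$

Integration by parts gives $\int u_3x_3=O(\max|u_3|+t-s)$, which proves (8) and (9).

Finally, $\psi=\operatorname{artanh}(x_3/x_1)$ satisfies

$$
\dot\psi=-x_2+(x_1v_3-x_3v_1)/F,\qquad |\psi|=\operatorname{arsinh}(|x_3|/\sqrt F)\le C\ell.
$$

Another integration by parts gives (10). ∎

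In $Q$, write $x_2+ix_3=Ae^{-i\varphi}$. A *half-turn* is a time interval over which $\varphi$ increases by $\pi$.

**Lemma 2.** Consider a half-turn that starts in $Q$ with $A=\hat A\in[a/2,2a]$ and $F=\hat F\ge\delta^{-1/2}$. It lasts at most $C\ell/a$, the quantities $A$ and $F$ change by $O(1)$ during it, and

$$
\int x_1=(1+o(1))\pi,\qquad \int|x_2|=(2+o(1))\operatorname{arsinh}\big(\hat A/\sqrt{\hat F}\big). \tag{11}
$$

If also $\delta^2a/\ell^3\le\hat F\le\delta^2a$, then $\int|x_2|=(1+o(1))\lambda$ and the duration is $(1+o(1))\lambda/\hat A$.

*Proof.* While $F\ge1$, one has $x_1\ge1$, $\dot\varphi=x_1+O(1/a)=(1+o(1))x_1$, and $|\dot F|+|\dot A|\le Cx_1$. Thus $F$ and $A$ change by $O(1)$, and $F\ge1$ persists. Since $x_1^2=F+A^2\sin^2\varphi$,

$$
dt=(1+o(1))\,\frac{d\varphi}{\sqrt{\hat F+\hat A^2\sin^2\varphi}}.
$$

Integrating $x_1$ and $|x_2|=A|\cos\varphi|$ gives (11).

The duration is, up to a factor $1+o(1)$, a complete elliptic integral. It is at most $C\ell/a$ for $\hat F\ge1$, and it is asymptotic to $\hat A^{-1}\log(\hat A^2/\hat F)$ as $\hat F/\hat A^2\to0$. In the last range of $\hat F$, $\log(\hat A^2/\hat F)=\lambda+O(\log\ell)$. ∎

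The next lemma bounds what the torque can gain while the motion approaches or leaves the separatrix.

**Lemma 3.** Let $x\in Q$ on a working interval $I$, and assume that

$$
\int_s^t r\ge c\,\frac a\ell\,(t-s)-C\qquad\text{for all }[s,t]\subset I. \tag{12}
$$

Let $c\delta\le m\le M\le C$. Suppose that the length of $I$ and the quantities $|u_3|,|v_1|,|v_3|$ are at most $M$. Suppose also that, for a fixed sign $\sigma$,

$$
\sigma(x_1v_1-x_3d_3)\ge mx_1-C\quad\text{on }I.
$$

Then $\left|\int_Iu_2x_2\right|\le C\ell M/m$.

*Proof.* Let $\Phi(t)\ge0$ be the integral of $x_1=r$ between $t$ and an end of $I$: the left end if $\sigma=1$, and the right end if $\sigma=-1$. Since $F\ge0$ at that end, (8) gives $F\ge2m\Phi-C_1M$ for some constant $C_1\ge1$.

By (12), the subinterval where $\Phi\le C_1M/m$ has length at most $C\ell M/(ma)$. Its contribution is therefore at most $C\ell M/m$.

On the remaining subinterval, $\Phi\ge1$ and $F\ge m\Phi\ge M\ge c/a$. By (10), its contribution is at most $CM\int x_1/F+C\ell$. Where $F\ge a^2$, one has $x_1/F\le C/a$. Elsewhere $\Phi\le a^2/m$. Hence

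$$
\int\frac{x_1}{F}\le\frac Ca+\int_1^{a^2/m}\frac{d\Phi}{m\Phi}\le\frac{C\ell}{m}.\qquad∎
$$

### B. Construction of the Disturbance

Time is divided into *windows*, each of which is a working interval. The disturbance is piecewise constant, and its value is chosen at *update instants* from the current $x$ and $u$. By causality, these successive choices define one disturbance and one closed-loop solution.

The update instants consist of a grid and of finitely many first hitting times specified below. The grid step is at most $1/a$, and is so small that $x$ and $F$ move by at most 1 between updates. Such a step exists because $B$ is bounded a priori on each window.

Put $\kappa=\min\{\delta_1,\delta_3\}/13$. On each window, fix a constant offset $\bar d=(\bar d_1,0,\bar d_3)$ with $|\bar d_i|\le12\kappa$, and let $g=u+\bar d$. The update rules are as follows.

1. Set $d_2=\delta_2\operatorname{sgn}x_2$.
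2. If $r\le2$ and $x_2>0$, set $(d_1,d_3)=(\bar d_1,\bar d_3)+\kappa\operatorname{sgn}(x_2p+g_p)\,(1,-1)$.
3. If $r\le2$ and $x_2<0$, set $(d_1,d_3)=(\bar d_1,\bar d_3)+\kappa\operatorname{sgn}(|x_2|q+g_q)\,(1,1)$.
4. If $r>2$, set $(d_1,d_3)=(\bar d_1,\bar d_3)$, unless stated otherwise.

Rule 1 gives $x_2d_2\ge\delta_2(|x_2|-2)$. Rules 2 and 3 act only while $r\le3$. They prevent the controller from parking the body on the intermediate axis.

**Lemma 4.** Estimate (12) holds on each window, whatever admissible values replace those of Rule 4.

*Proof.* Let $T=C_2\ell/a$, with $C_2$ large. Suppose that $r\le a/4$ on an interval of length $3T$. Then $|x_2|\ge a/4$ there. Assume that $x_2>0$; the other case is the same with $p$ and $q$ exchanged.

Integrating (4) forward for $q$ and backward for $p$ gives $|p|,|q|\le ae^{-aT/4}+C/a\le1/2$ on the middle third. Rule 2 is therefore active from the first update in that third. The function $\xi=p+g_p/x_2$ satisfies $|\xi|\le1$ and

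$$
\dot\xi=x_2\xi+\kappa\sigma+O(1/a),
$$

where $\sigma$ is the sign of $\xi$ at the last update. As $1/a=o(\kappa)$, the sign is retained and $\sigma\dot\xi\ge a\sigma\xi/4+\kappa/2$. For large $C_2$, this contradicts $|\xi|\le1$.

Thus every interval of length $3T$ contains a time at which $r>a/4$. Since $\dot r\ge-2ar-C$, the integral of $r$ over the next $1/a$ time units is at least $c$. This proves (12). ∎

**Lemma 5.** Suppose that $u_1$ and $u_3$ vary by at most $\kappa$ on a window of length $\Delta$. Let $M_0$ and $m_0$ be the larger and the smaller of $|u_1|,|u_3|$ at its start. There is an offset, determined at that time, for which

$$
[A^2/2]\ge c\delta a\Delta-C\ell\,\frac{M_0+\delta+\Delta}{m_0+\delta}. \tag{13}
$$

*Proof.* Give each $\bar d_i$ the initial sign of $u_i$. Use modulus $12\kappa$ for the larger component and $4\kappa$ for the other. On the window, $v_1$ and $v_3$ stay within $2\kappa$ of the initial values of $g_1$ and $g_3$. Consequently, $v_1,v_3,v_p,v_q$ have constant nonzero signs, and $|v_1|,|v_3|\ge m_0+2\kappa$. There are at most three arcs.

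On each arc, apply Lemmas 1 and 3 with $(u,d)$ replaced by $(g,d-\bar d)$, after mapping the sector to $Q$. The first and third components of $d-\bar d$ vanish unless $r\le3$. Lemma 3 therefore applies with $m=m_0+2\kappa$ and $M=C(M_0+\delta+\Delta)$. Now (7), (9), and Rule 1 give (13). ∎

**Theorem 1.** Let the body be triaxial.

(a) Suppose that Assumption 1 holds, or merely (5). For every $\varepsilon>0$ there are $\delta_0,c,C>0$ with the following property. If $\delta\le\delta_0$ and $\alpha(\omega(0))\ge(1+\varepsilon)K/\delta^3$, then for every controller there is a piecewise constant disturbance, with $|w_i|\le\delta$, such that

$$
\alpha(\omega(t))\ge\alpha(\omega(0))+c\delta t-C\qquad\text{for all }t\ge0. \tag{14}
$$

(b) For sample-and-hold controllers with a given period, (14) can be enforced for all small $\delta$ whenever $\alpha(\omega(0))\ge C\delta^{-2}\log(1/\delta)$.

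*Proof.* (b) Divide each sampling interval into equal windows of a fixed length $\Delta\le1$. Let $a$ be the value of $A$ at the start of a window. The last term of (13) is at most $C\ell/\delta$. It is less than half of the first term when $a\ge C\delta^{-2}\log(1/\delta)$ with $C$ large. Hence $A$ gains at least $c\delta\Delta$ on each window, and (14) follows.

(a) Divide time into intervals of length $H=\delta^{1/2}$, and let $a$ be the value of $A$ at the start of one of them. After renaming $\varepsilon$, it suffices to fix $\varepsilon\in(0,1/8)$ and show that

$$
a\ge(1-4\varepsilon)^{-2}A_*\quad\Longrightarrow\quad[A^2/2]\ge c\delta aH. \tag{15}
$$

Indeed, $A$ then gains at least $c\delta H$, so the hypothesis of (15) persists. Note that $a\ge c\delta^{-3}$. Let $M_0$ and $m_0$ be as in Lemma 5, evaluated at the start of the interval.

*Case 1: $a\ge\delta^{-4}$, or $M_0\le\delta^{-1/4}(m_0+H)$.* Divide the interval into equal windows of length $\Delta\asymp\delta$, short enough for Lemma 5.

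If $a\ge\delta^{-4}$, the last term of (13) is $O(\ell/\delta)=o(\delta^2a)$. Otherwise $\ell\le4\log(1/\delta)$. Since $u$ varies by $O(H)$ over the interval, that term is then $O(\ell\delta^{-3/4})$ on every window, which is again $o(\delta^2a)$. Summing (13) gives (15).

*Case 2: $a<\delta^{-4}$ and $M_0>\delta^{-1/4}(m_0+H)$.* By symmetry, let $|u_3|=M_0$ initially. Use the whole interval as one window, with $\bar d=0$. Throughout this window,

$$
|u_1|\le C\delta^{1/4},\qquad |v_3|=(1+o(1))M_0,\qquad |v_1|+H=o(M_0).
$$

Thus $v_p$ and $v_q$ have constant signs, and there are at most three arcs. Their starting times are update instants.

On an arc of type 3, Lemma 3 applies with the indices exchanged, $m=M_0/2$, and $M=2M_0$. If the arc has duration $T$, then (7) and (9) give

$$
[A^2/2]\ge c\delta aT-C\ell. \tag{16}
$$

Consider an arc of type 1, and map its sector to $Q$. Put

$$
F_0=4(1-3\varepsilon)^2\,\Omega\,\delta_e^2/L\asymp\delta^2a/\ell .
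$$

Then $c/(\delta\ell)\le F_0=o(\delta^{-2})$. Let $t_*$ be the first time on the arc at which

$$
F\le F_0\quad\text{and}\quad u_1\le-(1-\varepsilon)\delta_e,
$$

if there is one, and make it an update instant. At updates with $r>2$ and $F\le\delta^{-2}$, replace Rule 4 by

$$
d_1=\pm\delta_1,\qquad d_3=\mp\delta_3\operatorname{sgn}x_3,
$$

with the upper signs before $t_*$ and the lower signs from $t_*$ on. Since $x_1-|x_3|\le\sqrt F$,

$$
x_1v_1-x_3d_3=x_1(u_1\pm\delta_e)+O(1)\qquad\text{whenever }F\le\delta^{-2}-1. \tag{17}
$$

The arc consists of three consecutive phases, any of which may be empty.

*Phase I* lasts until $F\ge F_0$, until $t_*$, or until the arc ends. Here $u_1+\delta_e\ge\varepsilon\delta_e$. By (8) and (17), $\int x_1\le CF_0/\delta$, so (12) bounds the duration by $C\delta$. Lemma 3, with $m=\varepsilon\delta_e$ and $M=C$, and (9) give

$$
[A^2/2]\ge-C\ell/\delta-C\delta^2a. \tag{18}
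$$

*Phase II* lasts until $t_*$ or until the arc ends. Whenever $F\le F_0$, one still has $u_1+\delta_e\ge\varepsilon\delta_e$. Applying (8) and (17) from the last time at which $F=F_0$ shows that $F\ge F_0-C$ throughout.

Split this phase into half-turns. Since $v_1=o(1)$, on a half-turn starting at $\hat F$,

$$
\left|\int u_2\frac{x_1v_3-x_3v_1}{F}\right|\le(1+o(1))\frac{\pi U_2U_3}{\hat F}.
$$

The function $F\mapsto F\operatorname{arsinh}(\hat A/\sqrt F)$ is increasing. By Lemma 2, the ratio of the last bound to $\delta_2\int|x_2|$ is therefore at most

$$
(1+o(1))\frac{\pi U_2U_3}{F_0\delta_2\lambda}=(1+o(1))\frac{A_*}{(1-3\varepsilon)^2a}\le1-c.
$$

The term $\int x_3d_3$ vanishes if $\hat F>2\delta^{-2}$. Otherwise it is $O(\delta)$, while $\int|x_2|\ge c\ell$, so it is negligible relative to $\delta_2\int|x_2|$. A final incomplete half-turn contributes $O(1)$ to these terms. Thus (9) and (10) give $[A^2/2]\ge c\delta\int|x_2|-C\ell$. By (7), estimate (16) holds for this phase.

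*Phase III* starts at $t_*$. Write $s=t-t_*$ and

$$
s_1=(2-4\varepsilon)\delta_e/L,\qquad s_2=(2-3\varepsilon)\delta_e/L.
$$

By (5), $|\dot u_1|\le(1+o(1))L$. Hence, for $s\le s_2$,

$$
u_1-\delta_e\le-(2-2\varepsilon)\delta_e+Ls\le-\varepsilon\delta_e. \tag{19}
$$

By (8) and (17), $F\le F_0+C$ during this time.

The arc must end by $s=s_2$. Suppose that it does not, and suppose first that $F\ge F_0/\ell$ on $[0,s_1]$. Lemma 2 gives $\Phi(s):=\int_0^sx_1=(1+o(1))\Omega s+O(1)$. By (8), (17), and (19), the decrease of $F$ on $[0,s_1]$ is at least

$$
2L\int_0^{s_1}(s_1-s)x_1\,ds-C=2L\int_0^{s_1}\Phi\,ds-C=(1+o(1))\,\frac{4(1-2\varepsilon)^2\Omega\delta_e^2}{L}>F_0,
$$

which is impossible. Hence $F<F_0/\ell$ at some $s\le s_1$. Over the next $\varepsilon\delta_e/L$ time units, (8), (12), (17), and (19) force a further decrease of at least $c\delta^2a/\ell-C>F_0/\ell$. This is also impossible.

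Phase III thus lasts at most $C\delta$. Lemma 3 applies with $\sigma=-1$, $m=\varepsilon\delta_e$, and $M=C$, so (18) holds again.

Adding the estimates for all arcs and phases gives

$$
[A^2/2]\ge c\delta a(H-C\delta)-C\ell/\delta-C\delta^2a.
$$

Since $\delta aH\ge c\delta^{-3/2}$ and $\delta=o(H)$, this proves (15). ∎

## V. Recovery Below the Threshold

Fix $\varepsilon>0$. From any admissible value, either actuator can bring $u$ to any prescribed value with $|u_i|\le(1-\varepsilon)U_i$ in bounded time. Components that are already at their targets can be held there. Such a maneuver is called a *ramp*.

**Lemma 6.** Let the body be triaxial, let Assumption 1 hold, and fix $\mu\in(0,1)$ and $N\ge1$. There are $\eta,\delta_*>0$ with the following property. Let $\delta\le\delta_*$ and $a=\mu A_*(\delta)$. From any state with $A\le a$ and $B\le Na$, and any admissible initial torque, some controller reaches $B\le(1-\eta)a$ in finite time for every disturbance.

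*Proof.* Choose $\varepsilon\in(0,1/4)$ so small that

$$
\chi:=\frac{(1-\varepsilon)^3(1-3\varepsilon)^2}{(1+\varepsilon)\mu}>1,
$$

and choose $\eta<1/8$ small relative to $\varepsilon$. The controller stops as soon as $B\le(1-\eta)a$, so assume below that this has not yet happened. Let $C_r$ bound the changes of $A$ and $B$ during a ramp. Put $D=4C_r+1$ and $u_0=\min_iU_i/4$.

*Step 1: leaving the separatrix.* This step lasts while $B-A<D$. During it, $A\ge a/2$, and $F\le Ca$ as long as $A\le2a$.

Ramp to $u_1=2u_0$ and $u_3=u_0$, and hold these values. Then $v_p,v_q\ge c$, so there are at most three arcs. At the start of each arc, ramp $u_2$ to $u_0$ if the sector is $\{q\le0\le p\}$, and to $-u_0$ otherwise.

The claim is that $A$ decreases by at least $cT$ on any interval of length $T=\sqrt a$ that lies in one arc and on which $u$ is constant and $A\le2a$. The symmetry $(x_2,x_3)\mapsto-(x_2,x_3)$ exchanges $p$ with $q$ and $v_p$ with $v_q$. It is therefore enough to treat $u_2=-u_0$, with $q\ge0$ or $p\le0$.

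In each sector, the integrand in (8) has constant sign and modulus at least $u_0r/2$. Summing (8) over unit intervals and using $F\le Ca$ gives $\int r\le Ca$.

Suppose that $q\ge0$. When $x_2<0$,

$$
\frac d{dt}\log(q+1/a)=\frac{|x_2|q+v_q}{q+1/a}\ge\min\{|x_2|,av_q\}\ge c|x_2|.
$$

Also, $|\dot x_2|\le C(ar+1)$. Hence $\Psi=x_2^-\log(q+1/a)$ satisfies

$$
|\Psi|\le C\ell a,\qquad \dot\Psi\ge c(x_2^-)^2-C\ell(ar+1).
$$

If $p\le0$, the same inequalities hold for $\Psi=-x_2^-\log(|p|+1/a)$. In both cases $\int(x_2^-)^2\le C\ell a^2$, and so $\int x_2^-\le Ca\sqrt{\ell T}=o(aT)$. Since $|x_2|\ge A-r$, it follows that $\int x_2\ge aT/3$. Therefore

$$
[A^2/2]\le-u_0aT/3+C\delta aT+C\int r\le-caT,
$$

which proves the claim.

Consequently $A\le a+C\sqrt a$ throughout Step 1, and the step ends in finite time.

*Step 2: reaching a band next to the separatrix.* Map the current sector to $Q$. Define

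$$
b=\frac{\delta_e}{1-3\varepsilon},\qquad L'=(1-\varepsilon)L,\qquad S=\frac{2\Omega b^2}{L'}\asymp\frac{\delta^2a}{\ell}.
$$

Ramp to $u=(-u_0,0,0)$ and hold this value until $B-A\le D$. During the hold, $|\dot A|\le C\delta$ and $\dot F\le-u_0x_1\le-u_0\sqrt F$. The hold therefore lasts $O(a)$ and raises $A$ by at most $O(\delta a)$.

Next, ramp to

$$
u=\big(-b,\ -(1-\varepsilon)U_2,\ (1-\varepsilon)U_3\big).
$$

By the choice of $D$, the state has stayed in $Q$, and now $1\le B-A\le C$. Thus $ca\le F\le Ca$.

Hold this torque until $F=(2+\varepsilon)S$. Here $x_1v_1-x_3d_3\le-c\delta x_1$. By (8) and Lemma 2, $F$ falls by at least $c\delta a/\ell$ per unit time. This hold lasts $O(\ell/\delta)=o(a)$. At its end, $(1-2\eta)a\le A\le(1+o(1))a$.

*Step 3: flying in the band.* Keep $u_2$ and $u_3$ fixed, and write

$$
F=S(1+\varepsilon+s),\qquad u_1=by.
$$

Initially $(s,y)=(1,-1)$. Fix $h\le\varepsilon/20$ with $1/h$ an integer, and use control steps of duration $\Delta=hb/L'$. At the start of a step, let $\sigma=\operatorname{sgn}(s+y)$. If $y=-\sigma$, hold $y$. Otherwise change $y$ linearly by $-\sigma h$. Then $|y|\le1$ and $|\dot u_1|\le L'\le k(U_1-|u_1|)$, so the torque is admissible.

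Argue up to the first time at which $|s|=1+\varepsilon/2$ or $A=(1+\eta)a$. By Lemma 2, the integral of $x_1$ over a step is $(1+O(\eta)+o(1))\Omega\Delta$. Moreover, $2\Omega\Delta b/S=h$ and $S\to\infty$. Hence (8) gives, for the value $s^+$ at the end of the step,

$$
s^+=s+h(y+e),\qquad |e|\le1-3\varepsilon+h+O(\eta)+o(1)\le1-\varepsilon.
$$

The same estimate shows that $s$ moves by at most $3h$ within a step.

Consider $V=|s+y|+y^2/2$, the usual Lyapunov function of a relay-controlled double integrator. Initially $V=1/2$. If $\sigma(s^++y^+)\ge0$, direct substitution gives

$$
V^+-V\le h(\sigma e-1)+h^2/2<0.
$$

Otherwise $|s^++y^+|\le3h$, so $V^+\le1/2+3h$. Thus $V\le1/2+3h$ at the start of every step. Since $|s|\le V+|y|-y^2/2\le V+1/2$ at those times, one has $|s|\le1+6h<1+\varepsilon/2$ at all times.

It follows that $\varepsilon S/2\le F\le2(1+\varepsilon)S$. On each half-turn, Lemma 2 and (6) now give

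$$
\int u_2\frac{x_1v_3-x_3v_1}{F}\le-(1-o(1))\frac{\pi(1-\varepsilon)^2U_2U_3}{2(1+\varepsilon)S}=-(1-o(1))\chi\,\delta_2\lambda,
$$

$$
\int(x_2d_2+x_3d_3)\le(1+o(1))\delta_2\lambda.
$$

There are at least $ca/\ell$ half-turns per unit time. Since $\chi>1$, (9) and (10) yield $[A^2/2]\le-c\delta a+C\ell$ over each unit interval. Thus $A$ never reaches $(1+\eta)a$, and it falls by at least $c\delta$ per unit time. As $B-A=o(1)$, the stopping condition is met in finite time. ∎

**Lemma 7.** Let Assumption 1 hold, with $\delta\le1$. Let $\Gamma:\mathbb R^3\to\mathbb R^3$ be bounded, and suppose that $t\mapsto\Gamma(\omega(t))$ is Lipschitz, with one constant, along all solutions of (2). For a sufficiently small $\gamma>0$, independent of $\delta$, some controller achieves $|\tau-\gamma\Gamma(\omega)|\le C\delta$ after a bounded time.

*Proof.* Ramp to $\tau=0$, reached at a time $t_0$, and put $t_j=t_0+j\delta$. Let $\tau$ be affine on $[t_j,t_{j+1}]$, with $\tau(t_{j+1})=\gamma\min\{j\delta,1\}\Gamma(\omega(t_j))$. Then $|\tau|+|\dot\tau|\le C\gamma$, which is admissible for small $\gamma$. The error bound holds for $t\ge t_0+3$. ∎

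**Theorem 2.** Let the body be triaxial and let Assumption 1 hold. For every $\varepsilon\in(0,1)$ and $N>0$, there are $\delta_0,C>0$ with the following property. Suppose that $\delta\le\delta_0$ and

$$
\alpha(\omega(0))\le(1-\varepsilon)K/\delta^3,\qquad |\omega(0)|\le N/\delta^3.
$$

Then, for any admissible initial torque, a controller that measures only $\omega$ and $\tau$ achieves $\limsup_{t\to\infty}|\omega(t)|\le C\delta$ for every disturbance.

*Proof.* Use Lemma 6 with $\mu=1-\varepsilon$ and a suitably enlarged $N$. Apply it successively at the disturbance levels $\delta^{(j)}=(1-\eta)^{-j/3}\delta$, $j=0,1,\dots$, as long as $\delta^{(j)}\le\delta_*$. The actual disturbance is admissible at each level. Stage $j$ ends with $A\le B\le\mu A_*(\delta^{(j+1)})$, so the next stage can start. After the last stage, $B\le\mu A_*(\delta_*)$, a bound independent of $\delta$.

Now take $\Gamma(\omega)=-J\omega/(1+|J\omega|^2)$. Its Jacobian is $O((1+|\omega|^2)^{-1})$, and $|\dot\omega|\le C(1+|\omega|^2)$. Lemma 7 therefore applies. After a bounded time,

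$$
\frac d{dt}|J\omega|\le-\frac{\gamma|J\omega|}{1+|J\omega|^2}+C\delta,
$$

with $|J\omega|$ initially bounded independently of $\delta$. For small $\delta$, this gives the conclusion. ∎

**Theorem 3.** Let Assumption 1 hold.

(a) If the body is triaxial, then $\rho(\delta)<\infty$ for every $\delta>0$, and $\delta^3\rho(\delta)\to K$ as $\delta\to0$.

(b) If two principal moments coincide, then $\rho(\delta)=\infty$ for all sufficiently small $\delta$. Moreover, $\limsup_{t\to\infty}|\omega(t)|\le C\delta$ can be achieved from every initial condition.

*Proof.* (a) Since $\alpha(\omega)\le|\omega|$, Theorem 2 gives $\rho(\delta)\ge(1-\varepsilon)K/\delta^3$ for small $\delta$. Theorem 1, applied to a spin about the intermediate axis, gives $\rho(\delta)\le(1+\varepsilon)K/\delta^3$. Finiteness for every $\delta>0$ follows because $\rho$ is nonincreasing.

(b) Label the axes so that $J_1=J_2$. Write $z=(\omega_1,\omega_2)$ and $\langle\cdot\rangle=\sqrt{1+|\cdot|^2}$, and take

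$$
\Gamma(\omega)=-\left(\frac{z}{\langle z\rangle\langle\omega_3\rangle},\ \frac{\omega_3}{\langle\omega_3\rangle}\right).
$$

Here $|\dot\omega_3|\le C$ and $|\dot z|\le C\langle z\rangle\langle\omega_3\rangle$, so Lemma 7 applies. The gyroscopic torque has no third component and is orthogonal to $z$. Hence, after a bounded time,

$$
J_3\frac d{dt}|\omega_3|\le-\frac{\gamma|\omega_3|}{\langle\omega_3\rangle}+C\delta,\qquad
J_1\frac d{dt}|z|\le-\frac{\gamma|z|}{\langle z\rangle\langle\omega_3\rangle}+C\delta.
$$

For small $\delta$, the first inequality gives $\limsup|\omega_3|\le C\delta$. The second then gives $\limsup|z|\le C\delta$. ∎

**Remark 1.** Theorem 3 solves Problem 1. It also limits tracking on SO(3) and SE(3). Once the initial conditions and the reference are fixed, a causal tracking controller together with the remaining vehicle dynamics is a controller in the sense of Section III. Consider a triaxial vehicle with any of the three actuators, and a bounded desired angular velocity. By Theorem 1, for every $\delta>0$ there are an initial spin and a disturbance of size $\delta$ that make the tracking error unbounded. This does not contradict [1], which assumes instantaneous torque and asserts nominal robustness. □

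**Remark 2.** Every torque with bounded magnitude and rate satisfies (5) for suitable constants. The impossibility therefore extends to any stable, strictly proper linear actuator with a bounded command and a bounded initial state. This includes the two-filter cascade of [1] if it is placed in the torque channel. □

## VI. Worked Example

The vehicle simulated in [1] has $J=\operatorname{diag}(2.24,\,2.9,\,5.3)\times10^{-3}\ \mathrm{kg\,m^2}$, which is triaxial. Formula (1) gives

$$
K\approx0.169\,k\,\bar\tau_1\bar\tau_2\bar\tau_3 .
$$

Take, for illustration, $k=20\ \mathrm{s^{-1}}$, equal torque bounds, and a disturbance equal to one fifth of the bound. The leading term $K/\delta^3$ is then about $420\ \mathrm{rad/s}$. This is only an evaluation of the asymptotic formula: the proofs do not quantify how small $\delta$ must be, and no simulation is claimed. The value suggests that the obstruction restricts global guarantees far more than ordinary flight.

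## VII. Conclusion

For a triaxial rigid body with bounded torque, a first-order lag, a rate limit, or a sample-and-hold device rules out any disturbance margin that is uniform in the initial spin. The cause lies in Euler's equations, so hybrid feedback cannot remove it. For the lag and the rate limit, the recoverable radius is asymptotic to $K/\delta^3$, and a uniform margin exists exactly for bodies with two equal principal moments.

These are worst-case results, and the destabilizing disturbance varies rapidly in the body frame. The sharp threshold for sample-and-hold control, and the threshold for band-limited or random disturbances, are not determined here.
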